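# Extremal neighborhood preferences in random matching problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $N\times N$ assignment problem with i.i.d. lengths whose law has no atom, but is otherwise arbitrary and may depend on $N$. Let $q_k$ be the probability that a given point is matched to none of its $k$ nearest neighbors. We prove that for fixed $k$ and $N\to\infty$, uniformly in the law,
$$\tfrac2e\,2^{-k}-o(1)\le q_k\le \tfrac2k+o(1).$$
Examples show that $2/e$ cannot be raised above $\pi/4$, nor $2$ lowered below $2/(e-1)$. The mean rank of the partner never exceeds $1+\frac12+\dots+\frac1N$, and this is sharp up to an additive constant. For a fixed law on $[0,\infty)$ with $P(l\le x)\sim cx^{r+1}$ at $0$, we determine the exponential decay rate of the limiting rank distribution. It is the rate predicted by Parisi and Ratiéville if $r>0$, and it is frozen at $1/2$ if $-1<r\le0$. Weaker bounds on $q_k$ are proved for the non-bipartite problem.

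## 1 Introduction

Take two sets of $N\ge2$ points, called rows and columns, with i.i.d. real lengths $l_{ij}$ between them. Throughout, a *law* is any probability law of the lengths without atoms. Almost surely a single permutation $\pi$ minimizes $\sum_i l_{i\pi(i)}$. Let $R$ be the rank of $l_{1\pi(1)}$ in its row, counted from the smallest entry, and put
$$p_k=P(R=k),\qquad q_k=P(R>k).$$

For exponential lengths and $N\to\infty$, Aldous [1] proved the formula $p_k=2^{-k}$, which Houdayer *et al.* [2] had inferred from simulations. Parisi and Ratiéville [3] applied the cavity method [4] to densities behaving like $l^r$ at the origin. Assuming that a certain stationary point is a global maximum, they found for integer $r>0$
$$p_k^{1/k}\to(\alpha-1)^r,\qquad\text{where } \alpha>1\text{ solves }(\alpha-1)^{-r}-\alpha^{-r}=1. \tag{1}$$
For $r\to\infty$ they found a decay like $k^{1/4}e^{-2\sqrt k}$.

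For power laws, convergence of the rescaled optimal length has since been proved [5, 6], as well as uniqueness for the cavity equation when $r>0$ [7]. Ahlberg *et al.* [8] studied the greedy, or stable, matching, which repeatedly takes the shortest available link. Its limiting rank has $q_k\sim1/k$.

These results concern particular families of laws. Here we ask how much the answer of [3] can change when the law is completely free. We know of no earlier work on this question. Define
$$\underline q_k=\liminf_{N\to\infty}\ \inf_{\rm laws}q_k,\qquad \overline q_k=\limsup_{N\to\infty}\ \sup_{\rm laws}q_k,\qquad H_N=\sum_{i=1}^N\frac1i .$$

**Theorem.** *In the assignment problem, for every $k\ge1$,*
$$\frac2e\,2^{-k}\le\underline q_k\le\overline q_k\le\frac2k , \tag{2}$$
*and $q_k\le 8/k$ for every $N$ and every law. In the other direction,*
$$\limsup_{k\to\infty}2^k\underline q_k\le\frac\pi4,\qquad \liminf_{k\to\infty}k\,\overline q_k\ge\frac2{e-1}. \tag{3}$$
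*Moreover, for every $N$,*
$$H_N-7\le\sup_{\rm laws}E R\le H_N. \tag{4}$$

Thus the tail $2^{-k}$ can be beaten, but for large $k$ the best possible factor lies between $2/e=0.735\ldots$ and $\pi/4=0.785\ldots$. At the other end, the tail can be far heavier than those found in [3].

In section 2 we give a version of the cavity formula that holds at finite $N$. Sections 3 and 4 prove the two sides of (2). Section 5 proves (4) and exhibits a fixed law whose limiting tail is $\sim1/k$. Section 6 proves (1) for all real $r>0$ and finds the rate for $-1<r\le0$. Section 7 constructs the examples behind (3), and section 8 concludes. The appendices contain two auxiliary proofs and the non-bipartite problem.

## 2 The cavity formula at finite $N$

Remove row 1. Let $-y_j$ be the minimal length of an assignment of the other rows to the columns other than $j$. Then $\pi(1)$ is the index attaining
$$\varphi=\min_j\,(l_{1j}-y_j),$$
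and $y$ is independent of row 1. Define the continuous nondecreasing functions, with values in $[0,\infty]$,
$$M(x)=-N\ln P(l>x),\qquad G(x)=\frac1N\sum_jM(x+y_j).$$
The variables $\xi_{ij}=M(l_{ij})$ are exponential with mean $N$ and are ordered like the $l_{ij}$. We write $\xi=\xi_{1\pi(1)}$. By independence,
$$P(\varphi>x\mid y)=e^{-G(x)},\qquad P(\varphi\in dx,\ \pi(1)=j\mid y)=\frac1N e^{-G(x)}\,d_xM(x+y_j). \tag{5}$$

The law of $y$ is complicated. We shall only need that of the weights $w_j=P(\pi(1)=j\mid y)$.

**Lemma 1.** *For every law, $(w_1,\dots,w_N)$ is uniform on the simplex.*

We prove this in appendix A and use it as a tool, with no claim of novelty. It is in the spirit of Tukey's statistically equivalent blocks [9]. Its combinatorial content goes back to Postnikov [10, §12], and the spanning tree involved is studied in [11]. For uniform lengths, a related description of the dual potentials is given by Mordant [12].

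Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the sorted fields. For $0<u<1$ choose $x(u)$ with $G(x(u))=\ln(1/u)$, and set
$$K(u,v)=M\big(x(u)+y_{(\lceil Nv\rceil)}\big),\qquad 0<v<1.$$
This kernel does not depend on the choice of $x(u)$. It is nonincreasing in each variable, is $N$-Lipschitz in $\ln u$, and extends by $K(1,v)=0$.

Put $U=e^{-G(\varphi)}$, which is uniform given $y$. If the chosen column is the $j$-th in the sorted order, let $V$ be uniform on $(\frac{j-1}N,\frac jN)$. By (5), given $y$,
$$(U,V)\text{ has law } u\,|d_uK(u,v)|\,dv,\qquad\text{and}\qquad \xi=K(U,V). \tag{6}$$
The definition of $x(u)$ and an integration by parts in (6) give
$$\int_0^1K(u,v)\,dv=\ln\frac1u,\qquad \int_0^1K(u,v)\,du=h(v):=Nw_{(\lceil Nv\rceil)}, \tag{7}$$
where $w_{(1)}\ge\dots\ge w_{(N)}$. So the marginals of $K$ have a distribution that does not depend on the law. Our upper bounds and the lower bound in (2) use only these marginals and the monotonicity of $K$.

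Set $w_{(N+1)}=0$. A linear change of variables in lemma 1 shows that the vector
$$e_j=j\,(w_{(j)}-w_{(j+1)}),\qquad j=1,\dots,N, \tag{8}$$
is again uniform on the simplex.

To compute the rank, complete each $\xi_{1j}$ into an independent Poisson process of rate $1/N$ of which it is the first point. Given $y$, $\varphi$ and $\pi(1)$, the process of any other column $j$ is conditioned only to have no point below $M(\varphi+y_j)$. The total number $Z$ of points below $\xi$ is therefore Poisson with mean $\Lambda=\Lambda(U,V)$, where
$$\Lambda(u,v)=\int_0^1\big(K(u,v)-K(u,v')\big)_+dv',\qquad K(u,v)-\ln\frac1u\le\Lambda(u,v)\le K(u,v). \tag{9}$$

We have $R-1\le Z$. Conversely, $Z\ge k$ implies $R>k$, unless two of the first $k$ points of the superposition belong to the same column. This has probability at most $k^2/N$. With $\psi_k(\lambda)=P(\mathrm{Poisson}(\lambda)\ge k)$ we obtain
$$E\,\psi_k(\Lambda)-\frac{k^2}N\le q_k\le E\,\psi_k(\Lambda). \tag{10}$$

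## 3 The lightest tail

Fix $k\ge1$ and extend $\psi_k$ by $0$ to negative arguments. Put
$$\Psi(\lambda)=\int_0^\lambda\psi_k,\qquad \Phi=\Psi+\psi_k.$$
For $\lambda>0$ we have $\psi_k'(\lambda)=P(\mathrm{Poisson}(\lambda)=k-1)$, so $\Phi'=\psi_{k-1}$. For $\lambda<0$ we have $\Phi'=0$. Hence $\Phi$ is convex.

Fix $y$ and $v$, and let $L(g)=K(e^{-g},v)-g$. This function is Lipschitz, with $L(0)=0$ and $\int_0^\infty e^{-g}L\,dg=h(v)-1$. Using (9), an integration by parts and Jensen's inequality,
$$
\begin{aligned}
\int u\,\psi_k(\Lambda(u,v))\,|d_uK|
&\ge\int_0^\infty e^{-g}\psi_k(L)\,(L'+1)\,dg\\
&=\int_0^\infty e^{-g}\,\Phi(L)\,dg\ \ge\ \Phi\big(h(v)-1\big).
\end{aligned}
$$
We now integrate over $v$ and average over $y$. Lemma 1 gives $P(Nw_1>t)=(1-t/N)^{N-1}$ for $0\le t\le N$. So for every law
$$q_k+\frac{k^2}N\ \ge\ E\,\Phi(Nw_1-1)=\int_0^{N-1}\psi_{k-1}(\lambda)\Big(1-\frac{1+\lambda}N\Big)^{N-1}d\lambda .$$
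Since $\int_0^\infty e^{-\lambda}\psi_{k-1}(\lambda)\,d\lambda=2^{-(k-1)}$, Fatou's lemma yields
$$\underline q_k\ge\frac2e\,2^{-k}.$$

## 4 The heaviest tail

We work with the level sets $W_s=\{K>s\}\subset(0,1)^2$. Each is a *down-set*: it is stable under decreasing either coordinate. Let $b_s(v)$ be the length of its section at fixed $v$, and $a_s(u)$ the length of its section at fixed $u$.

The substitution $s=K(u,v)$ in (6) shows that $(\xi,V)$ has density $b_s(v)$ and that $U=b_\xi(V)$. In particular,
$$P(\xi>t\mid y)=\int_t^\infty|W_s|\,ds. \tag{11}$$

By (7), the set $\{(s,v):b_s(v)>u\}$ has measure $\ln(1/u)$, and the set $\{(s,u):a_s(u)\ge j/N\}$ has measure $Nw_{(j)}$. Hence for every measurable $\theta\ge0$ with $\theta(0)=0$,
$$\int_0^\infty\!\Big[\int_0^1\theta(b_s(v))\,dv+\int_0^1\theta(a_s(u))\,du\Big]ds=\int_0^1\frac{\theta(c)}c\,dc+\int\frac{\theta(c)}c\,\nu(dc), \tag{12}$$
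where $\nu=\sum_je_j\delta_{j/N}$. To compare (11) with (12) we use an inequality of isoperimetric type.

**Lemma 2.** *Let $\rho>0$ and $\theta_\rho(c)=\min(c,\rho^2/c)$. Every down-set $W$, with section lengths $a$ and $b$, satisfies*
$$J_\rho(W):=\int_0^1\theta_\rho(b(v))\,dv+\int_0^1\theta_\rho(a(u))\,du\ \ge\ \min\big(|W|,\,2\rho^2\big).$$

*Proof.* Assume $W$ is nonempty and let $z=\sup\{c:(c,c)\in W\}$. Up to a null set, $W$ consists of the square $(0,z)^2$ and two arms, of total area $S$. The functions $a,b$ are at least $z$ on $(0,z)$ and at most $z$ on $(z,1)$, and
$$S=\int_z^1(a+b)=\int_0^z\big[(a-z)+(b-z)\big].$$

Suppose first that $z\le\rho$. The sections on $(z,1)$ contribute exactly $S$ to $J_\rho$. For $c\ge z$,
$$\theta_\rho(c)\ge\frac{z\rho^2}{\rho^2+z(c-z)},$$
because the right side is at most $z$ and at most $\rho^2/c$. The right side is also convex in $c$. Jensen's inequality for the sections on $(0,z)$ gives
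$$J_\rho(W)\ge S+\frac{2z^2\rho^2}{\rho^2+S/2}. \tag{13}$$
If $S\le2\rho^2$, this is at least $S+z^2=|W|$. Otherwise it exceeds $2\rho^2$.

Suppose now that $z>\rho$. Inequality (13) with $z$ in place of $\rho$ gives $J_z(W)\ge2z^2$. As $\theta_\rho/\rho^2\ge\theta_z/z^2$, we get $J_\rho(W)\ge2\rho^2$. ∎

Fix $t\ge0$. If $|W_t|=0$ then (11) vanishes. Otherwise choose $\rho$ with $2\rho^2=|W_t|$. Lemma 2 gives $J_\rho(W_s)\ge2\rho^2$ for $s\le t$, and $J_\rho(W_s)\ge|W_s|$ for $s\ge t$. Inserting this in (12),
$$P(\xi>t\mid y)+2\rho^2t\ \le\ (2\rho-\rho^2)+\int\min\Big(1,\frac{\rho^2}{c^2}\Big)\,\nu(dc). \tag{14}$$

It remains to compare $\nu$ with Lebesgue measure. Define
$$\Delta=\max_j\Big(e_1+\dots+e_j-\frac jN\Big)\ge0,\qquad \Gamma=\max_j\frac Nj(e_1+\dots+e_j)\ge1.$$
The last integrand in (14) is nonincreasing with values in $[0,1]$. Its integral is thus at most $2\rho-\rho^2+\Delta$, and at most $\Gamma(2\rho-\rho^2)$. Maximizing over $\rho$,
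$$P(\xi>t\mid y)\le\min\Big(\frac2{1+t}+\Delta,\ \frac{(1+\Gamma)^2}{2(1+t)}\Big).$$

By (8), the partial sums of the $e_j$ are uniform order statistics. So $E\Delta$ depends only on $N$ and tends to $0$. By exchangeability, the averages defining $\Gamma$ form a reversed martingale of mean 1. Doob's inequality gives $\|\Gamma-1\|_2\le2\sqrt{\mathrm{Var}(Ne_1)}\le2$, whence $E(1+\Gamma)^2\le16$. Therefore
$$P(\xi>t)\le\min\Big(\frac2{1+t}+E\Delta,\ \frac8{1+t}\Big).$$

Let $\gamma_k$ be a sum of $k$ independent standard exponentials, independent of $\xi$. By (9) and (10), $q_k\le P(\xi>\gamma_k)$. Also
$$E\frac1{1+\gamma_k}=\int_0^\infty\frac{e^{-s}\,ds}{(1+s)^k}\le\int_0^\infty\frac{ds}{(1+s)^{k+1}}=\frac1k.$$
We conclude that for every law
$$q_k\le\min\Big(\frac2k+E\Delta,\ \frac8k\Big),$$
which completes the proof of (2).

## 5 The mean rank and the greedy case

We have $K(U,V)\le K(U,0+)$, and $U$ is uniform given $y$. By (7) and (8),
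$$E\xi\le E\,K(U,0+)=N\,Ew_{(1)}=N\sum_j\frac{Ee_j}j=H_N .$$
In the same way,
$$ER-1\le E\Lambda\le E\int_0^1\big(K(U,0+)-K(U,v)\big)\,dv=H_N-1 .$$
This is the upper bound in (4).

The first inequality has a simple meaning. Let $\omega_{ij}=\xi_{ij}/N$, which are standard exponentials. For any strictly increasing $f$, the permutation minimizing $\sum_if(\omega_{i\pi(i)})$ satisfies
$$\sum_{i=1}^N\frac1{i^2}\ \le\ E\sum_i\omega_{i\pi(i)}\ \le\ \sum_{i=1}^N\frac1i . \tag{15}$$
The left side is the known mean optimum [13]. The right side is the mean length of the greedy matching [8].

For sharpness we use an idea found in [14]: very concave costs make the optimum greedy. Suppose that $e$ is the first greedy link missing from $\pi$. The two links of $\pi$ that touch $e$ have larger $\omega$, and they can be exchanged for $e$ and a fourth link. This exchange shortens $\pi$ if all lengths are negative and
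$$|l_e|>2|l_{e'}|\quad\text{whenever }\omega_{e'}>\omega_e. \tag{16}$$
Hence for $l=-e^{-\beta\omega}$ and fixed $N$, the optimum is greedy with probability tending to 1 as $\beta\to\infty$. In particular the upper bound in (15) is optimal.

When $m$ rows remain, the greedy link has $\omega$ equal to $T_m=\sum_{i=m}^NE_i/i^2$, with independent standard exponentials $E_i$. Given the greedy history, an unused entry exceeds the time at which its row or column was first removed by a standard exponential. So the greedy rank satisfies
$$ER-1=\frac1N\sum_{m<m'}E\big[1-e^{-(T_m-T_{m'})}\big]\ \ge\ \frac1N\sum_{i=1}^N\frac{i(N-i)}{i^2}-\frac12\sum_mET_m^2 .$$
The first term equals $H_N-1$. Since $ET_m^2\le2(ET_m)^2\le8/m^2$, the second is less than 7. This completes (4).

A single law suffices to produce the tail $1/k$. Take $l=-\exp(\omega^{-6})$. With probability tending to 1, any two of the $\omega_{ij}$ differ by at least $N^{-5}$. For fixed $T$ and large $N$, condition (16) then holds for all links with $\omega_e\le T/N$. For the greedy matching, $\xi$ converges in law, and the rank has a limit law with tail $\sim1/k$ [8, Theorems 1.2 and 1.3]. The rank in the optimum therefore has the same limit law, and
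$$\lim_{N\to\infty}q_k\sim\frac1k\qquad(k\to\infty).$$

## 6 The case $-1<r<+\infty$

We now write $M_N$ for the function $M$ of section 2, and keep the letters $M$, $G$, $\Lambda$ for limiting objects. The following is proved in appendix B.

**Lemma 3.** *Suppose that $M_N\to M$ pointwise, where $M$ is finite and continuous, vanishes on $(-\infty,0]$, and increases strictly to $+\infty$ on $[0,\infty)$. Then there is a random variable $X$ with*
$$P(X>x)=e^{-G(x)},\qquad G(x)=E\,M(x+X)<\infty, \tag{17}$$
*for which $R-1$ converges in law to a Poisson variable with random mean*
$$\Lambda(x,y)=E\big(M(x+y)-M(x+X)\big)_+ .$$
*Here $(x,y)$ has the law $\mathbb P(dx,dy)=e^{-G(x)}\,d_xM(x+y)\,P(X\in dy)$.*

We denote the limiting probabilities by $p_k^\infty$ and $q_k^\infty$.

Consider a fixed law on $[0,\infty)$ with $P(l\le x)\sim cx^d$ at $0$, where $c>0$ and $d=r+1>0$. After multiplying the lengths by $(cN)^{1/d}$, the lemma applies with $M(x)=x_+^d$ and gives the formula of [3]. Dominated convergence in (17) shows that $G(x)\sim x^d$ as $x\to+\infty$. Put
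$$A(a,b)=(a+b)^d-a^d,\qquad B(a,b)=a^d+b^d,\qquad \kappa=\sup_{a,b>0}A/B<\infty.$$

We first bound $p_k^\infty$ from above. For $y\ge0$ we have $\Lambda(x,y)\le M(x+y)-EM(x+\min(X,0))$, and $\Lambda$ is nondecreasing in $y$. So for every $\varepsilon>0$ and all $x,y$,
$$\Lambda(x,y)\le A(x_+,y_+)+\varepsilon x_+^d+C_\varepsilon\le(\kappa+\varepsilon)(x_+^d+y_+^d)+C_\varepsilon. \tag{18}$$
For $0<\eta<1$, an integration by parts gives $\int e^{\eta x_+^d-G(x)}d_xM(x+y)\le C_\eta(1+y_+^d)$. Also $E[(1+X_+^d)e^{\eta X_+^d}]<\infty$. Hence $\mathbb E\,e^{\eta(x_+^d+y_+^d)}<\infty$. By (18), the series
$$\sum_kp^\infty_kz^{k-1}=\mathbb E\,e^{(z-1)\Lambda}$$
converges for $1<z<1+1/\kappa$. Thus $\limsup(p_k^\infty)^{1/k}\le\kappa/(1+\kappa)$.

For the lower bound, fix $a,b>0$ and define $T$ by $T^d=k/(A+B)$. Consider the box
$$aT\le x\le(a+\varepsilon)T,\qquad bT\le y\le(b+\varepsilon)T.$$
Its probability is at least $\exp\big(-T^d[(a+\varepsilon)^d+b^d+o(1)]\big)$. On it, $\Lambda=A(x,y)+o(T^d)$, by (18) and the bound $\Lambda\ge M(x+y)-G(x)$. Insert this in $p^\infty_{k+1}=\mathbb E[e^{-\Lambda}\Lambda^k]/k!$, use Stirling's formula, and let $\varepsilon\to0$. We find $\liminf(p^\infty_k)^{1/k}\ge A/(A+B)$.

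The two bounds agree. With $\alpha=(a+b)/b$ they read
$$\lim_{k\to\infty}(p^\infty_k)^{1/k}=\max_{\alpha\ge1}\frac{\alpha^d-(\alpha-1)^d}{\alpha^d+1}. \tag{19}$$

If $d>1$, the ratio increases at $\alpha=1$ and vanishes at infinity. Its stationarity equation reduces to $(\alpha-1)^{-r}-\alpha^{-r}=1$. This has a single root, at which the ratio equals $(\alpha-1)^r$.

If $d\le1$, the numerator is at most 1 and the denominator is at least 2, with equality at $\alpha=1$. We have proved that
$$\lim_{k\to\infty}(p^\infty_k)^{1/k}=\begin{cases}(\alpha-1)^r\ \text{ with $\alpha$ as in (1)},& r>0,\\[2pt] 1/2,&-1<r\le0.\end{cases}$$
So the rate reaches the bound of section 3 at $r=0$, and lowering $r$ further does not improve it.

## 7 Two laws that go past the classical cases

**Lighter than $2^{-k}$.** For $L>0$, take the law $P(l>x)=e^{-M(x)/N}$ with
$$M(x)=\tfrac12x_++\tfrac12\min(x_+,L).$$
Its hazard rate is halved beyond $L$. Lemma 3 applies.

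We first collect estimates that are uniform in $L$. By (17),
$$\tfrac12e^{-G(-x)}\le G'(x)\le e^{-G(-x)}.$$
The values of the density $G'e^{-G}$ at $x$ and $-x$ thus differ by at most a factor 2. Hence $G(0)\le\ln3$, and $G'\ge1/6$ on $[0,\infty)$. It follows that $P(|X|>x)\le3e^{-x/6}$. Also $G(x)\ge(x+EX)/2$, since $M(x)\ge x/2$.

Now fix $L$ and $x$, and let $y\to\infty$. Then $G(y)=(y+EX+L)/2+o(1)$, so
$$\Lambda(x,y)=M(x+y)-G(x)+o(1)=G(y)+\frac{x-EX}2-G(x)+o(1).$$
As $G(X)$ is a standard exponential, we get for $t\to\infty$
$$e^t\,\mathbb P(\Lambda>t)=\int e^{t-G(x)}\,E\big[M'(x+X);\ \Lambda(x,X)>t\big]\,dx\ \longrightarrow\ C_L:=\frac12\int e^{(x-EX)/2-2G(x)}\,dx .$$

To justify the limit under the integral, note that
$$\Lambda(x,y)\le\tfrac12\big(y+\min(x,0)\big)_++C,$$
with $C$ depending only on $L$. For $x\le0$ this follows from $\Lambda\le M(x+y)$, and for $x>0$ from $\Lambda\le\frac12E(y-X)_++\frac L2$. Since $G(y)\ge(y+EX)/2$, for $t>C$ the integrand is at most $C'e^{\min(x,0)/2-G(x)}$, which is integrable. Consequently
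$$q_k^\infty=\int_0^\infty\mathbb P(\Lambda>t)\,\frac{e^{-t}t^{k-1}}{(k-1)!}\,dt\ \sim\ C_L\,2^{-k}.$$

Finally let $L\to\infty$. The functions $G$ are 1-Lipschitz and the variables $X$ have uniform exponential tails. Any subsequential limit satisfies $G'(x)=e^{-G(-x)}$. The limiting density of $X$ is then even, so $G'=1-e^{-G}$ and $G(0)=\ln2$. Thus $G(x)\to\ln(1+e^x)$ and $EX\to0$. The integrand of $C_L$ is uniformly $O(e^{-|x|/2})$, whence
$$C_L\to\frac12\int_{-\infty}^{+\infty}\frac{e^{x/2}}{(1+e^x)^2}\,dx=\frac\pi4 .$$
This proves the first half of (3).

**Heavier than $1/k$.** Fix $s>0$, put $\tau=s/N$, and take
$$l=\max(\omega,\tau)-e^{\beta(\tau-\omega)}.$$
Let $\beta\to\infty$ at fixed $N$. By the exchange of section 5, the optimum eventually contains the greedy links with $\omega<\tau$. These leave an $m\times m$ matrix, on which $l\to\omega$ and the $\omega-\tau$ are independent standard exponentials. The formula for $T_m$ shows that $m/N\to1/(1+s)$ in probability as $N\to\infty$.

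Aldous [1, Theorem 2] proved that in the optimal $m\times m$ exponential assignment, $m$ times the length used by a given row has a limit law with tail $x/(e^x-1)$. Taking $x=1$, and letting $\beta$ grow fast enough with $N$, we obtain
$$\lim_{N\to\infty}P(\xi>2s+1)=\frac1{(1+s)(e-1)}.$$

Choose $2s+1=k+k^{2/3}$. If $\xi>2s+1$ and $R\le k$, then fewer than $k$ of the $\xi_{1j}$ lie below $k+k^{2/3}$. The limiting probability of this last event is $o(1/k)$, by the Chernoff bound for a Poisson variable. Hence $k\,\overline q_k\ge2/(e-1)-o(1)$, which is the second half of (3).

## 8 Conclusion

Over all atomless laws, the limiting rank tail in the assignment problem ranges from the order $2^{-k}$ to the order $1/k$, and the largest mean rank is $\ln N+O(1)$. The exponential and greedy cases give the extreme orders of the tail, but neither gives the extreme constant.

We have not determined these constants. For large $k$ they lie in $[2/e,\pi/4]$ and $[2/(e-1),2]$. We also do not know whether the logarithm in appendix C can be removed.

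## Appendix A: Derivation of the law of the weights

Fix integers $m_1,\dots,m_N\ge0$ with sum $m$, and take $N-1+m$ independent rows. For $y\in\mathbb R^N$, let $A_i$ be the set of columns minimizing $l_{ij}-y_j$. Call $y$ a *tree solution* if two conditions hold:

- $N-1$ of the sets $A_i$ are pairs, and these pairs form a spanning tree on the columns;
- the other sets are singletons, with $\{j\}$ occurring $m_j$ times.

Almost surely a tree solution exists, and it is unique up to an additive constant.

*Existence.* Consider the transportation problem with supply 1 at each row and demand $m_j+1-1/N$ at column $j$. Let $y$ be an optimal dual vector. The graph of links $(i,j)$ with $j\in A_i$ supports an optimal plan. It has no cycle, because almost surely no alternating sum of lengths around a cycle vanishes. Each component contains a column and has integer total demand, so it contains all $N$ columns. The graph is therefore a tree.

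Delete a row of degree $D\ge2$. This leaves $D$ components, containing $c_1,\dots,c_D$ columns. The flow from the row into a component with $c$ columns lies in $[0,1]$ and equals $-c/N$ modulo 1, so it is $1-c/N$. These flows sum to $D-1$, which forces $D=2$.

The rows of degree 2 thus form a spanning tree on the columns. Such a row, if adjacent to $j$, sends it $c/N$, where $c$ counts the columns on the side away from $j$. These amounts total $(N-1)/N$. So exactly $m_j$ rows of degree 1 are attached to $j$.

*Uniqueness.* Given a tree solution, root its tree at $j$. Assign each row of degree 2 to its endpoint farther from $j$, and each other row to its singleton. Column $j$ receives $m_j$ rows, and each other column $j'$ receives $m_{j'}+1$. Every row uses a column of $A_i$, so this assignment is optimal for these loads. Its length is
$$\sum_i\min_{j'}(l_{ij'}-y_{j'})+\sum_{j'}(m_{j'}+1)y_{j'}-y_j .$$
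Thus $-y_j$ is the optimal length for these loads, up to a constant independent of $j$.

*Moments.* For a set $I$ of $N-1$ rows, let $y^I$ be the vector of section 2 computed from $I$. The case $m=0$ shows that $y^I$ is the tree solution of $I$. Call $I$ *good* if, for each $j$, exactly $m_j$ rows outside $I$ have $j$ as their unique minimizer under $y^I$.

Then $I$ is good exactly when it is the set of rows of degree 2 in the tree solution of all $N-1+m$ rows. So almost surely exactly one $I$ is good. Taking expectations,
$$\binom{N-1+m}{m}\frac{m!}{\prod_jm_j!}\;E\prod_jw_j^{m_j}=1.$$
These are the moments of the uniform law on the simplex, which proves lemma 1.

## Appendix B: The limit $N\to\infty$

By lemma 1, the function $h$ of (7) tends to $\ln(1/v)$ in $L^1$, in probability. By (10), it suffices to find the limit of $E[\psi_k(\Lambda)\mid y]$ along any deterministic sequence of fields for which this convergence holds.

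Write $K_N=M_N(x_N(u)+y_N(v))$, shifting $x_N$ and $y_N$ in opposite directions so that $x_N(1/2)=0$. Monotonicity gives $K_N(u,v)\le\ln(1/u)/v$. The marginals show that the strips $u<\varepsilon$ and $v<\varepsilon$ carry uniformly small mass. Hence the $K_N$ are uniformly integrable.

By Helly's theorem, $x_N\to x$ and $y_N\to y$ pointwise along a subsequence, with values in $[-\infty,\infty]$. The bound on $K_N(1/2,v)$ gives $y<\infty$. If $y\equiv-\infty$, then $K_N\to0$ for $u>1/2$, contradicting (7). So some $y(v)$ is finite, and the same bound gives $x<\infty$. Therefore
$$K_N\to K=M(x(u)+y(v))$$
pointwise and in $L^1$. The marginals of $K$ are $\ln(1/u)$ and $\ln(1/v)$, almost everywhere and then everywhere by monotonicity. This forces $x,y>-\infty$.

Suppose $\tilde K=M(\tilde x(u)+\tilde y(v))$ has the same marginals. Then
$$\iint(K-\tilde K)\big[\arctan(x-\tilde x)(u)+\arctan(y-\tilde y)(v)\big]\,du\,dv=0.$$
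The integrand is nonnegative, and positive where $K\ne\tilde K$. So $K$ is unique almost everywhere. In particular it does not depend on the subsequence, and it is symmetric.

Symmetry gives $x(u)-y(u)=x(v)-y(v)$ for almost all $(u,v)$ with $K(u,v)>0$. For each $u$, this positivity holds for all small $v$. So $x-y$ is almost everywhere constant, and after a shift $x=y$ almost everywhere.

Let $X$ be $y$ evaluated at a uniform point. It is unbounded above, because $K$ is. The function $G(z)=EM(z+X)$ satisfies $G(x(u))=\ln(1/u)$. It is therefore finite, continuous and strictly increasing, and (17) follows.

It remains to pass to the limit in the rank. By the remark before (11), the conditional mean of $\psi_k(\Lambda)$ is
$$\iint b^N_s(v)\,\psi_k\big(F_N(b^N_s(v),s)\big)\,dv\,ds,\qquad F_N(u,s)=\int_0^1(s-K_N(u,v'))_+\,dv'.$$
We have $\iint|b_s^N-b_s|\,dv\,ds=\|K_N-K\|_1\to0$. The $F_N$ converge pointwise, and by (7) they are 1-Lipschitz in $\ln u$. The integrand is bounded by $b^N_s(v)$, so the integral converges to the same expression for $K$. The substitution $s=M(x+y(v))$ gives lemma 3.

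## Appendix C: Note on the non-bipartite problem

Consider the minimum perfect matching of $N\ge4$ points, $N$ even, with i.i.d. atomless lengths. This is the setting in which [3] is written. With $\underline q_k$ and $\overline q_k$ defined as before, we show that
$$\tfrac14\,2^{-k}\le\underline q_k\le\overline q_k\le C\,\frac{\ln(k+1)}k$$
for an absolute constant $C$.

Put $n=N-1$. For a point $i$, let $-y^i_j$ be the optimal length with $i$ and $j$ removed. Section 2 applies with $n$ in place of $N$, except for lemma 1 and (8). In particular (9) and (10) hold, with a variable $\Lambda_i$ at each point $i$.

*Lower bound.* Fix $j$. For $i\ne j$ define
$$\varphi_{ij}=\min_{m\ne i,j}(l_{im}-y^i_m),\qquad S_{ij}=\frac1n\sum_{m\ne i,j}M(\varphi_{ij}+y_m^i),\qquad \zeta_{ij}=\frac{n-1}n\,\xi_{ij}.$$
Given $l_{ij}$ and all links not incident to $i$, the variable $S_{ij}$ is a standard exponential. It is thus independent of the links at $j$. If $i$ is matched to $j$, then $l_{ij}-y_j^i\le\varphi_{ij}$, so $\Lambda_i\ge\zeta_{ij}-S_{ij}$.

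For $t\ge0$, the event that all $\zeta_{ij}$ exceed $t+\ln2$ has probability tending to $e^{-t}/2$. Given this event, each inequality $\zeta_{ij}-S_{ij}\le t$ has probability $1/(2n)$. So none of them holds with conditional probability at least $1/2$.

By symmetry $\Lambda_{\pi(j)}$ has the law of $\Lambda_1$. Hence $P(\Lambda_1>t)\ge e^{-t}/4-o(1)$ uniformly in the law, and (10) gives $\underline q_k\ge2^{-k}/4$.

*Upper bound.* Let $(a_1,b_1),\dots,(a_m,b_m)$ be the matched links with $\xi>t$. Draw an arrow $i\to i'$ when $\xi_{a_ib_{i'}}\le t$. A directed cycle would shorten the matching, so there is none. A topological order then yields two disjoint sets of $\lfloor m/2\rfloor$ points with $\xi>t$ on every link between them.

Two such sets of size $s$ exist with probability at most $(eN/s)^{2s}e^{-ts^2/N}$. For fixed $t\ge4$ and $s=\lceil2N\ln t/t\rceil$, this tends to 0. Hence $P(\xi>t)\le8\ln t/t+o(1)$ uniformly in the law. Since $q_k\le P(\xi>k/2)+P(\gamma_k\le k/2)$, the upper bound follows.
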